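# The worst-case region of attraction of triangular swarm patterns has radius $n^{-7/18}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attraction/repulsion virtual forces are known to make triangular patterns locally stable. We ask how far every agent can be displaced when the swarm is large and its shape is arbitrary. We consider $n$ first-order agents and a finite-range force with a simple zero at the desired link length. The pattern fills a polygonal region of the triangular lattice, with holes allowed but no pinch points. We prove that, whatever the shape, displacements of up to $c\,n^{-7/18}$ per agent never alter the links, and the swarm converges to a congruent copy of the pattern. This order is optimal. For some patterns, displacements of size $C\,n^{-7/18}$ alter the links, and if the force does not vanish at its cut-off the swarm never recovers. The proofs use a localized Lyapunov function and a cascade of levers built from the lattice itself.

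## I. Introduction

Virtual forces are a standard way to arrange many identical agents in a regular pattern [2]–[4]. Giusti, Coraggio and di Bernardo [1] studied the local asymptotic stability of triangular configurations under such forces. They also estimated the region of attraction numerically, by displacing each agent at random within a disk of radius $\delta$. With $100$ agents, all runs recovered for $\delta$ up to a quarter of the link length (see also [5]).

Their definition of a triangular configuration does not restrict the outline of the swarm. It is therefore natural to ask which $\delta$ can be guaranteed from the number of agents alone.

Existing results do not answer this question. Local stability theorems for distance-based formations [6], [7] give a neighborhood that depends on the framework. Scaling laws in the number of agents are known for the stability margin of linear formations [8]. Heat kernel bounds for linear elasticity [9] control the maximum norm, but require a regular domain. Arguments based on sublevel sets of the energy, as in [1], cannot certify more than $\delta\sim n^{-1/2}$. Indeed, the initial energy can be of order $n\delta^2$, while breaking a link costs energy of order one.

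In this paper we determine the worst-case order of $\delta$ for *patches*, the triangular configurations that fill a lattice polygon without pinch points. For finite-range forces with a simple zero at the link length, we show that:

1. every patch recovers from all displacements of size $c\,n^{-7/18}$;
2. during recovery, displacements are amplified by at most $C\min\{1+t,n\}^{7/18}$;
3. for some patches, displacements of size $C\,n^{-7/18}$ change the links, and prevent recovery if the force is nonzero at its cut-off.

Informally, by time $t\le n$ an agent is influenced by at most about $t$ others, whose displacements have Euclidean norm $\delta t^{1/2}$. At most a fraction $t^{-1/9}$ of this norm can be concentrated on one agent, and $\frac12-\frac19=\frac7{18}$. The extremal device is a thin pointer mounted on coiled strips.

We borrow exponentially weighted energy estimates from Gaffney and Davies [10], [11], and the rigidity estimate of [12]. Levers on flexible pivots are classical in the design of compliant mechanisms [13].

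## II. Mathematical preliminaries

We identify the plane with $\mathbb C$ and set $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ and $\zeta=e^{\mathrm i\pi/3}$. The triangular lattice is $\mathbb Z+\zeta\mathbb Z$, so the desired link length is $1$. For vectors indexed by agents or links, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest modulus of an entry. We fix a maximum link length $R_{\rm a}\in(1,\sqrt3)$.

**Definition 1 (Links).** In a configuration $x\in\mathbb C^n$, two agents are *linked* if their distance is at most $R_{\rm a}$. The set of configurations with the same pairwise distances as $x$ is denoted by $\Gamma(x)$.

**Definition 2 (Patch).** A *patch* is a configuration $z$ of distinct lattice sites such that the link graph is connected and the neighbors of each agent occupy a single arc of two to six consecutive sites around it.

Thus every link is a side of a unit triangle, and the triangles at each agent form one fan. Holes, slits and thin arms are allowed. Any two triangles are joined by a chain of triangles sharing sides. Hence a patch is infinitesimally rigid, and is a triangular configuration in the sense of [1].

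**Theorem 1 (Geometric rigidity [12, Thm. 3.1]).** *Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. For every $y\in H^1(\Omega,\mathbb R^2)$ there is a rotation $\omega$ with*
$$\|\nabla y-\omega\|_{L^2}\le C_\Omega\|\operatorname{dist}(\nabla y,SO(2))\|_{L^2}.$$
*The constant is invariant under translations and dilations of $\Omega$.*

## III. Problem statement

Let $r_{ij}=x_i-x_j$ and $\hat r_{ij}=r_{ij}/|r_{ij}|$, with $\hat r_{ij}=0$ if $r_{ij}=0$. As in [1], the agents obey
$$\dot x_i=\sum_{j\ne i}f(|r_{ij}|)\,\hat r_{ij}.\tag{1}$$
Solutions are absolutely continuous and satisfy (1) almost everywhere.

**Assumption 1.** The interaction function satisfies:

- (a1) $f$ is continuous on $[0,R_{\rm a}]$ and zero beyond $R_{\rm a}$;
- (a2) $f>0$ on $[0,1)$ and $f<0$ on $(1,R_{\rm a})$;
- (a3) $f$ is differentiable at $1$, with $f'(1)<0$.

The saturated Lennard-Jones function of [1], truncated at $R_{\rm a}$, is an example with $f(R_{\rm a})<0$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $f$ and $R_{\rm a}$.

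**Definition 3 (Radii).** The *safe radius* of a patch $z$ is the supremum of the $\delta$ such that every solution with $\|x(0)-z\|_\infty\le\delta$ keeps the links of $z$ and converges to a point of $\Gamma(z)$. The *attraction radius* is the supremum of the $\delta$ such that, from every such initial condition, some solution approaches $\Gamma(z)$.

Fix a patch $z$ and put $u=x-z$. For a link $e=\{i,j\}$ of $z$, the *strain* is $s_e=|r_{ij}|-1$. Define
$$P(s)=-\int_0^sf(1+r)\,\mathrm dr,\qquad E(x)=\sum_eP(s_e),\qquad(\mathbf M\psi)_e=\langle\hat r_{ij},\psi_i-\psi_j\rangle .$$
While the links are those of $z$, system (1) coincides with
$$\dot x=-\nabla E(x).\tag{2}$$
Along (2) we have $\dot E=-\|\dot x\|^2$, and for every $\psi\in\mathbb C^n$,
$$\langle\dot x,\psi\rangle=-\sum_eP'(s_e)(\mathbf M\psi)_e.\tag{3}$$

By (a3), both $P(s)$ and $sP'(s)$ lie between $cs^2$ and $Cs^2$ for $|s|\le s_0$, where $s_0$ is a small constant. We call $x$ *admissible* if all $|s_e|\le s_0$ and every triangle keeps its orientation. Let $\sigma_i^2$ be the sum of $s_e^2$ over the sides of the triangles containing agent $i$.

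**Lemma 1 (Local rotations).** *For admissible $x$ there are $g_i\in\mathbb C$ with $|1+g_i|=1$ such that, for every link $\{i,j\}$,*
$$|u_j-u_i-g_i(z_j-z_i)|\le C\sigma_i,\qquad|g_j-g_i|\le C(\sigma_i+\sigma_j).\tag{4}$$

*Proof.* Put $\omega_e=(x_j-x_i)/(z_j-z_i)$, so that $|\omega_e|=1+s_e$. By the law of cosines, the values of $\omega_e$ on two sides of a triangle differ by at most $C$ times its largest strain. Let $1+g_i=\omega_e/|\omega_e|$ for one link $e$ at $i$. The triangles at $i$ form a fan, so $|\omega_e-1-g_i|\le C\sigma_i$ for every link $e$ at $i$. Both inequalities follow. ∎

Consider a simple path from $i$ to $j$ with at most $N$ links, along which $\sum\sigma_k^2\le\Sigma^2$. Summing (4) gives
$$|g_j-g_i|\le C\sqrt N\,\Sigma,\qquad|u_j-u_i-g_i(z_j-z_i)|\le CN^{3/2}\Sigma.\tag{5}$$

## IV. Convergence for every shape

**Theorem 2.** *Let Assumption 1 hold. There are $c_0,C>0$ such that, for every patch $z$ with $n$ agents and every $\delta\le c_0n^{-7/18}$, each solution of (1) with $\|x(0)-z\|_\infty\le\delta$ extends to all $t\ge0$, keeps the links of $z$, and converges to a point of $\Gamma(z)$. Moreover,*
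$$\|x(t)-z\|_\infty\le C\delta\min\{1+t,n\}^{7/18}.\tag{6}$$

The exponent comes from the next lemma, which uses the fact that $N$ agents cannot fit in a disk of radius much smaller than $\sqrt N$.

**Lemma 2 (Interpolation).** *Let $x$ be admissible and let $S$ be a connected set of $N\ge2$ agents. Put $\mu^2=\sum_S|u_j|^2$ and $\Sigma^2=\sum_S\sigma_j^2$. Then, for $i\in S$,*
$$|g_i|\le C\Big(\frac\mu N+\sqrt N\,\Sigma\Big),\qquad|u_i|\le\frac\mu{\sqrt N}+N\max_S|g_j|+C\sqrt N\,\Sigma .$$

*Proof.* For the second bound, choose $j\in S$ with $|u_j|\le\mu/\sqrt N$ and sum (4) along a path from $j$ to $i$.

For the first, let $g=|g_i|>0$. By (5), either $g\le C\sqrt N\,\Sigma$, or $g/2\le|g_j|\le2g$ on $S$. In the latter case consider the local centers of rotation $\xi_j=z_j-u_j/g_j$. For a link $\{j,k\}$ in $S$,
$$\xi_k-\xi_j=-\frac{u_k-u_j-g_j(z_k-z_j)}{g_j}+\frac{u_k(g_k-g_j)}{g_jg_k}.$$
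By (4) and the Cauchy–Schwarz inequality, all $j\in S$ satisfy
$$|\xi_j-\xi_i|\le\Delta:=C\big(\sqrt N\,\Sigma/g+\mu\Sigma/g^2\big).$$
At least $N/2$ sites of $S$ satisfy $|z_j-\xi_i|\ge c_1\sqrt N$, for an absolute constant $c_1>0$.

If $\Delta\le c_1\sqrt N/2$, these sites have $|u_j|=|g_j||z_j-\xi_j|\ge cg\sqrt N$, so $\mu\ge cgN$. Otherwise, $g\le C\Sigma$ or $g^2\le C(\mu/N)(\sqrt N\,\Sigma)$. Each alternative gives the claim. ∎

*Proof of Theorem 2.* Fix a small constant $\epsilon_0$ such that $\|u\|_\infty\le\epsilon_0$ implies that $x$ is admissible and has the links of $z$. Steps 1 and 2 assume this bound.

*Step 1 (A corrected test field).* The field $u$ is unsuitable in (3), because $\mathbf Mu-s$ is quadratic in the local rotation, which can be far larger than the strain. We therefore rotate $u$ by half the local angle. Write $1+g_i=e^{\mathrm i\theta_i}$ and $\omega_e=(1+s_e)e^{\mathrm i\theta_e}$ with small angles, and set
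$$v_i=e^{\mathrm i\theta_i/2}u_i .$$
On a link $e=\{i,j\}$, replacing $\theta_i$ and $\theta_j$ by $\theta_e$ changes $(\mathbf Mv)_e$ by $O(\|u\|_\infty(\sigma_i+\sigma_j))$. After this replacement, $(\mathbf Mv)_e$ becomes
$$\operatorname{Re}\big[e^{-\mathrm i\theta_e/2}(\omega_e-1)\big]=s_e\cos(\theta_e/2).$$
Since $|\theta_e|\le C\|u\|_\infty$, we obtain
$$(\mathbf Mv)_e=s_e+O\big(\|u\|_\infty(\sigma_i+\sigma_j)\big).\tag{7}$$

*Step 2 (Localized Lyapunov function).* Fix an agent $i_0$ and $r\in[1,\infty]$. Let $\eta_i=e^{-|z_i-z_{i_0}|/r}$, and let $\eta_e$ be the average of $\eta$ over the ends of $e$. Define
$$\mathcal M=\sum_i\eta_i|u_i|^2,\qquad\mathcal E=\sum_e\eta_eP(s_e),\qquad\mathcal D=\sum_i\eta_i|\dot u_i|^2,\qquad\gamma=\max_i|g_i|.$$
Across a link, $\eta$ changes by a factor $1+O(1/r)$. Taking $\psi=\eta\dot u$ in (3) gives $\mathcal D=-\dot{\mathcal E}+O(\sqrt{\mathcal E\mathcal D}/r)$, and so
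$$\dot{\mathcal E}\le-\tfrac12\mathcal D+C\mathcal E/r^2 .$$
Next take $\psi=\eta v$. For small $\epsilon_0$, (7) gives
$$\langle\dot u,\eta v\rangle\le-c\,\mathcal E+C\sqrt{\mathcal E\mathcal M}/r.$$
As $|v_i-u_i|\le\gamma|u_i|$, there is a constant $c_2>0$ such that
$$\dot{\mathcal M}\le-c_2\mathcal E+C\mathcal M/r^2+2\gamma\sqrt{\mathcal M\mathcal D}.$$
By Young's inequality, the function $V=\mathcal M+c_2(1+t)\mathcal E$ satisfies
$$\dot V\le C\Big(\frac1{r^2}+\frac{\gamma^2}{1+t}\Big)V,\qquad V(0)\le C\delta^2\min\{r^2,n\}.\tag{8}$$

*Step 3 (Estimates up to time $n^5$).* Suppose that $\|u\|_\infty\le\epsilon_0$ and $\gamma\le n^{-2/9}$ on $[0,t]$, where $t\le n^5$. Then
$$\int_0^t\frac{\gamma^2}{1+t'}\,\mathrm dt'\le n^{-4/9}\log(1+n^5)\le C.$$
Put $\tau=\min\{1+t,n\}$. Integrate (8), with $r=\sqrt\tau$ if $1+t\le n$ and with $r=\infty$ otherwise. In both cases, for every center $i_0$,
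$$\mathcal M(t)\le C\delta^2\tau,\qquad\mathcal E(t)\le C\delta^2\tau/(1+t)\le C\delta^2.\tag{9}$$
Hence every connected set of at most $3\sqrt\tau$ agents has $\mu\le C\delta\sqrt\tau$ and $\Sigma\le C\delta$.

Apply the first bound of Lemma 2 with $N=\lceil\tau^{1/3}\rceil+1$, and then the second with $N=\lceil\tau^{2/9}\rceil+1$. This yields
$$\gamma(t)\le C\delta\tau^{1/6},\qquad\|u(t)\|_\infty\le C\delta\big(\tau^{\frac12-\frac19}+\tau^{\frac29+\frac16}\big)\le C\delta\tau^{7/18}.$$
For small $c_0$, these bounds are at most half of the assumed ones. By continuity, they hold on all of $[0,n^5]$.

*Step 4 (Convergence).* By (9), $E\le C\delta^2n^{-4}$ at time $n^5$, and $E$ decreases afterwards. At any later time, consider the congruent patch $z'_j=x_1+(1+g_1)(z_j-z_1)$. By (5),
$$\|x-z'\|_\infty\le Cn^{3/2}\sqrt E\le\epsilon_0.$$
Apply Step 1 with $z'$ in place of $z$. Then (3) and (7) give
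$$cE\le\|\dot x\|\,\|x-z'\|\le Cn^2\sqrt E\,\|\dot x\|.$$
Consequently $\dot E\le-cn^{-4}E$, and $\frac{\mathrm d}{\mathrm dt}\sqrt E\le-cn^{-2}\|\dot x\|$ while $E>0$. The remaining length of the trajectory is thus at most $Cn^2\sqrt{E(n^5)}\le C\delta$.

So $\|u\|_\infty$ stays below $\epsilon_0$, (6) holds for all times, and $x(t)$ converges. The limit has $E=0$, and it lies in $\Gamma(z)$ by (5). ∎

## V. Optimality of the exponent

**Theorem 3.** *Let Assumption 1 hold. For every sufficiently large $n$ there are a patch $z$ with at most $n$ agents and an initial condition with $\|x(0)-z\|_\infty\le Cn^{-7/18}$ such that:*

1. *no solution of (1) keeps the links of $z$ throughout $[0,n]$;*
2. *if $f(R_{\rm a})<0$, no solution of (1) approaches $\Gamma(z)$.*

Together with Theorem 2, this answers our question.

**Corollary 1.** *Under Assumption 1 and for large $n$, the smallest safe radius among patches with at most $n$ agents lies between $c\,n^{-7/18}$ and $C\,n^{-7/18}$. If $f(R_{\rm a})<0$, the same holds for the attraction radius.*

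In the construction, a heavy block is displaced slightly and pulls on a spring. The spring drives a cascade of levers, and the last lever hits a second heavy block.

### A. Cells and coils

A *cell* of width $w$ with *corner* $\xi$ is the rhombus $\{\xi-w(a+b\zeta):0\le a,b\le1\}$. Here $\xi$ is a lattice site and $w$ is a power of $2$. We call $\zeta$ the upward direction.

In the *grid* of width $w$ and origin $m\in\mathbb Z$, the *node* $(a,b)\in\mathbb Z^2$ is the cell of width $w$ with corner $m+4w(a+b\zeta)$. An *edge* is the convex hull of two adjacent nodes, and so consists of five cells in a row.

A *coil of size $\rho$* is a simple grid path with between $c\rho^2$ and $C\rho^2$ edges and with diameter at most $C\rho$ steps. An example is the *serpentine of amplitude $\rho$* from $(a,b)$ to $(a,b')$, where $\rho\le b'-b\le2\rho$. It repeats the moves "one up, $\rho$ right, one up, $\rho$ left" as long as it stays below row $b'$, and then goes up to $(a,b')$.

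For admissible $x$, extend $u$ affinely over each triangle. Let $\Omega$ be a cell or an edge of width $w$ inside the patch, whose links carry energy $E_\Omega$. Write $\bar z(\Omega)$ for its center and $\bar u(\Omega)$ for the mean of $u$ on it. Theorem 1 and Poincaré's inequality give a *fit*
$$\Pi_\Omega(\xi)=\bar u(\Omega)+g_\Omega\,(\xi-\bar z(\Omega)),\qquad|1+g_\Omega|=1,$$
such that
$$\|\nabla(u-\Pi_\Omega)\|_{L^2(\Omega)}+w^{-1}\|u-\Pi_\Omega\|_{L^2(\Omega)}\le C\sqrt{E_\Omega}.\tag{10}$$

**Lemma 3 (Stiffness).** *Let $x$ be admissible.*

*(i) Let $Q,Q'$ be the end nodes of a simple grid path of width $w$, with $N$ edges, diameter $\Delta$ steps and energy $E'$. Then $w|g_Q-g_{Q'}|\le C\sqrt{NE'}$, and $|\Pi_Q-\Pi_{Q'}|\le C\Delta\sqrt{NE'}$ on the path.*

*(ii) Let $Q'\subset Q$ be cells of widths $w'\le w$. Then $w'|g_Q-g_{Q'}|\le C\sqrt E$, and $|\Pi_Q-\Pi_{Q'}|\le C\sqrt E\log(2w/w')$ on $Q'$. In particular, $|u-\Pi_Q|\le C\sqrt E\log(2w)$ on $Q$.*

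*Proof.* Suppose that $\Omega$ contains a cell of comparable width. By (10), their two fits differ by $O(\sqrt{E_\Omega})$ on $\Omega$, and their slopes differ by $O(\sqrt{E_\Omega}/w)$. For (i), sum these differences along the path and use the Cauchy–Schwarz inequality. For (ii), sum them along nested cells whose widths halve. The last assertion is the case $w'=1$. ∎

A *rigid field* is a map $\xi\mapsto b+\mathrm i\vartheta\xi$ with $\vartheta$ real. Its values at the current positions lie in the kernel of $\mathbf M$.

**Lemma 4 (Softness).** *Consider a coil of width $w$ and large size $\rho$, and an admissible $x$ with $|u|\le C$ on the coil. Let $A,B$ be rigid fields with $|B-A|\le\nu$ on the coil. Then there is a field $\phi$, equal to $A(x_i)$ on the first node and to $B(x_i)$ on the last, such that on the coil*
$$|\phi_i-A(x_i)|\le C\nu,\qquad\|\mathbf M\phi\|\le C\nu/\rho^2 .$$
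*Across each link, $\phi_i-A(x_i)$ changes by at most $C\nu/(w\rho)$.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be the centers of the edges, with mean $\bar\xi$. They are $w$-separated and lie in a disk of radius $C\rho w$. A strip of width $c\rho w$ therefore contains at most half of them, so their covariance matrix is at least $c\rho^2w^2I$. Also, the angular velocity of $B-A$ is $O(\nu/(\rho w))$.

We can thus choose real numbers $\beta_k=\beta+\langle b,\xi_k-\bar\xi\rangle$ with
$$B(\xi)-A(\xi)=\sum_k\mathrm i\beta_k(\xi-\xi_k),\qquad|\beta_k|\le\frac{C\nu}{N\rho w}.$$
Here $\beta$ matches the angular velocity and $b$ matches the value at $\bar\xi$.

Let $\chi_k$ equal $0$ before the $k$-th edge and $1$ after it, and vary linearly across its three middle cells. Put
$$\phi_i=A(x_i)+\sum_k\chi_k(i)\,\mathrm i\beta_k(x_i-\xi_k).$$
Only the functions $\chi_k$ that vary across a link $e$ contribute to $(\mathbf M\phi)_e$. There are at most two, and each contributes $O(|\beta_k|)$. Since the coil has $O(Nw^2)$ links, $\|\mathbf M\phi\|^2\le C\nu^2/(N\rho^2)$. The other two bounds follow from $\sum_k|\beta_k|\le C\nu/(\rho w)$. ∎

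The same estimate covers the links at the ends of the coil, when $\phi$ is continued there by $A$ and $B$.

### B. The pattern

Let $K$ be a large integer and $Y=K^{100}$. Let $L$ be the largest power of $2$ with $20L^2\le n$. We fix $K$ first and then take $L$ large. Constants do not depend on $K$, except in the notation $O_K$.

Choose $J$ and $\alpha\in[8/7,7/6]$ such that
$$y_j=Y^{\alpha^{j-1}}\quad(1\le j\le J),\qquad y_J=(L/K^2)^{2/3},$$
and put $y_{J+1}=y_J^{7/6}$. This is possible for large $L$. Let $K_j=y_j^{1/100}$ for $j<J$, and $K_J=K$. Define
$$\rho_j=\sqrt{y_j}/K_j,\qquad a_j=K_j^2\sqrt{y_j},\qquad\ell_j=a_j\,y_{j+1}/y_j,\qquad\rho_0=\sqrt Y .$$
Let $w_j$ be the largest power of $2$ not exceeding $\max\{1,L/y_j^2\}$, and let $w_0=w_1$. Note that $w_J=1$.

Round $\rho_j,a_j,\ell_j$ to integers and redefine $y_{j+1}=y_j\ell_j/a_j$ recursively. This changes each $y_j$ by a factor of at most $2$.

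For $j<J$, the numbers $\rho_j$, $a_j$ and $\ell_j$ have orders $y_j^{0.49}$, $y_j^{0.52}$ and $y_j^{\alpha-0.48}$. For $j=J$, the order of $\ell_J$ is $K^2y_J^{2/3}$. Comparing exponents shows that $\rho_j$ and $y_j/a_j$ increase with $j\ge1$, and that
$$\log\frac{8L}{w_j}+\frac{w_{j-1}}{w_j}+\sqrt{\ell_j}\le\rho_j,\qquad a_j^{3/2}\le\rho_j^2,\qquad\ell_j^{3/2}\le\frac{y_{j+1}}{K_j^2}.\tag{11}$$
Moreover,
$$\sum_jK_j^{-2}\le\frac C{K^2},\qquad\sum_jw_j\ell_j\le\frac{CL}K,\qquad\sum_jw_j^2\big(\rho_j^2y_j^2+\ell_jy_{j+1}^2\big)\le\frac{CL^2}{K^2}.\tag{12}$$
In the last sum, a term with $w_j>1$ is $O(L^2y_j^{-0.98})$. The terms with $w_j=1$ and $j<J$ add up to $o(L^2)$. The final term is $O(K^2y_J^3)=O(L^2/K^2)$.

The patch $z$ consists of all lattice sites in the following parts.

**Ground.** This is the cell of width $4L$ with corner $2L$. Its top side lies on the real axis.

**Stage $j$, for $1\le j\le J$.** Use the grid of width $w_j$ and origin $m_j$, where $m_1=0$ and $m_{j+1}=m_j+4w_j(1+a_j+\ell_j)$. Let $b_j=w_{j-1}/w_j$ and $h_j=b_j+\rho_j$. Mark the nodes
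$$\mathsf q_j=(1,h_j),\quad\mathsf p_j=(1+a_j,h_j),\quad\mathsf o_j=(1+a_j+\ell_j,h_j),\quad\mathsf t_j=(1+a_j+\ell_j,1).$$
The stage is made of three paths.

- The *lever* runs horizontally from $\mathsf q_j$ through $\mathsf p_j$ to $\mathsf o_j$, and then down to its tip $\mathsf t_j$.
- The *fulcrum coil* is the serpentine of amplitude $\rho_j$ from $(1+a_j,0)$, which lies in the ground, to $\mathsf p_j$.
- The *coupling coil* steps from $(0,b_j)$ to $(1,b_j)$, and follows the serpentine of amplitude $\rho_j$ to $\mathsf q_j$. For $j\ge2$, its first node lies inside $\mathsf t_{j-1}$ and has the same corner.

**Spring.** In the first grid, take the serpentine of amplitude $\rho_0$ from $(0,1)$ to $(0,1+\rho_0)$, with left and right exchanged.

**Driver.** This is the cell of width $L$ that contains the last node of the spring in its lower right corner.

By (11) and (12), the stages stand side by side above the ground. Away from the stated junctions and the turns of the paths, different portions are at least three lattice rows apart. The only links not contained in a cell cut across reentrant corners, where they close a triangle. Hence $z$ is a patch, with at most $20L^2\le n$ agents.

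### C. Proof of Theorem 3

*Step 1 (Initial condition).* Put
$$\varepsilon=10/y_{J+1}=O_K(L^{-7/9}),\qquad d=(-1)^{J+1}\mathrm i\,\varepsilon Y .$$
Translate the driver by $d$, and leave the ground and the stages in place. Displace the spring by the field of Lemma 4, computed at $x=z$, that goes from $0$ to $d$.

The linearized strain of this displacement has norm at most $C\varepsilon Y/\rho_0^2=C\varepsilon$. The quadratic remainder has norm $O_K(\varepsilon^2)$. Thus
$$E(x(0))\le C\varepsilon^2,\qquad\|x(0)-z\|_\infty\le C\varepsilon Y=O_K(n^{-7/18}).$$
Steps 2–5 concern any solution of (2) on $[0,L^2]$ with this initial condition. It satisfies $E\le C\varepsilon^2$, so it is admissible by continuity. It also satisfies
$$\int_0^{L^2}\|\dot x\|^2\,\mathrm dt\le C\varepsilon^2,\qquad\|x(t)-x(0)\|\le C\varepsilon L.\tag{13}$$

*Step 2 (The levers amplify).* By (10) and (13), the fit of the ground is $O(\varepsilon)$ on the ground, and the fit of the driver is $d+O(\varepsilon)$ on the driver. Both have slope $O(\varepsilon/L)$.

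Apply Lemma 3(ii) to the first node of the $j$-th fulcrum coil, and then Lemma 3(i) along the stage. Using (11), we obtain
$$|\bar u(\mathsf p_j)|\le C\varepsilon\rho_j^2,\qquad w_j|g_Q|\le C\varepsilon\rho_j\quad\text{for every node $Q$ of stage }j.\tag{14}$$
Lemma 3(i) on the two arms of the lever then gives
$$\begin{aligned}\bar u(\mathsf q_j)&=-4w_ja_j\,g_{\mathsf p_j}+O(\varepsilon\rho_j^2),\\ \bar u(\mathsf t_j)&=4w_j\ell_j\,g_{\mathsf p_j}+O\big(\varepsilon\rho_j^2+\varepsilon\ell_j^{3/2}\big).\end{aligned}\tag{15}$$
Across the next coupling coil, Lemma 3 and (14) give $\bar u(\mathsf q_{j+1})=\bar u(\mathsf t_j)+O(\varepsilon\rho_{j+1}^2)$.

Eliminate $g_{\mathsf p_j}$ from (15) and divide by $\varepsilon y_{j+1}$. Stage $j$ contributes an error $O(K_j^{-2})$, so by (12),
$$\frac{\bar u(\mathsf t_j)}{\varepsilon y_{j+1}}=(-1)^j\,\frac{\bar u(\mathsf q_1)}{\varepsilon Y}+O(K^{-2}),\qquad1\le j\le J.\tag{16}$$
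Lemma 3 along the spring shows that $|\bar u(\mathsf q_1)|\le C\varepsilon Y$. With (14)–(16) and Lemma 3, it follows that $|u|\le C\varepsilon(y_{J+1}+\log L)\le C$ everywhere.

*Step 3 (A motion of small strain).* Define the rigid fields
$$\Phi_0=\mathrm iY,\qquad\Phi_j(\xi)=(-1)^j\,\mathrm i\,y_j\,\frac{\xi-\bar z(\mathsf p_j)}{4w_ja_j}.$$
The value of $\Phi_j$ at the center of $\mathsf q_j$ equals that of $\Phi_{j-1}$ at the center of $\mathsf o_{j-1}$, and equals $\Phi_0$ when $j=1$. Put $\nu_j=y_j\rho_j/a_j$. Since $\rho_j$ and $y_j/a_j$ increase while $w_j$ does not, we have $|\Phi_j-\Phi_{j-1}|\le C\nu_j$ on the $j$-th coupling coil. Also, $|\Phi_j|\le C\nu_j$ on the $j$-th fulcrum coil.

Let $\phi$ be $0$ on the ground and $\Phi_j(x_i)$ on the $j$-th lever. Interpolate on the coils by Lemma 4, starting from $\Phi_0$ on the first coupling coil. We have $\nu_j/\rho_j^2\le C/K_j$. Moreover, $|\phi|\le Cy_j$ on the coils of stage $j$, and $|\phi|\le Cy_{j+1}$ on its lever. By (12), on the ground and the stages,
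$$\|\mathbf M\phi\|\le C/K,\qquad\|\phi\|\le CL/K.\tag{17}$$

*Step 4 (The spring relaxes).* By (13), there is a time $t_*\le L^2$ at which $\|\dot x\|\le C\varepsilon/L$. We work at this time.

On the spring, $\nabla u$ and the gradients of the fields used below have $L^2$ norm $O_K(\varepsilon)$. Three replacements there produce errors of norm $O_K(\varepsilon^2)=o(\varepsilon)$, which we omit:

- evaluating $\mathbf M$ at $z$ instead of $x$;
- replacing $\mathbf Mu$ by $s$;
- treating fits as rigid fields, which is allowed because $\operatorname{Re}g=-|g|^2/2$.

The first and the last horizontal run of the spring each contain an edge, away from the turns, with energy at most $C\varepsilon^2/\rho_0$. Call these edges $e_+$, near the driver, and $e_-$. Let $S$ be the coil between them, and let $\Pi_\pm$ be the fits on its end nodes. By Lemma 3 and (14), throughout the spring,
$$\Pi_+=d+O(\varepsilon Y/K),\qquad\Pi_-=\bar u(\mathsf q_1)+O(\varepsilon Y/K).\tag{18}$$
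By (14) and (15), $\operatorname{Re}\bar u(\mathsf q_1)=O(\varepsilon Y/K)$. Therefore
$$\bar u(\mathsf q_1)-d=\mathrm i\lambda\varepsilon Y+O(\varepsilon Y/K)$$
for a real $\lambda$ with $|\lambda|\le C$.

Let $\phi'$ be the field of Lemma 4 on $S$ that goes from $d-\Pi_+$ to $d-\Pi_-+\mathrm i\lambda\varepsilon Y$. Both of these are $O(\varepsilon Y/K)$, so $\|\mathbf M\phi'\|\le C\varepsilon/K$. Define a test field $\psi$ as follows.

- On $S$, let $\psi=u-d+\phi'$. On the end nodes this equals $u-\Pi_+$ and $u-\Pi_-+\mathrm i\lambda\varepsilon Y$.
- Across $e_\pm$, cut the terms $u-\Pi_\pm$ off linearly to zero. By (10), $\mathbf M\psi$ has norm $O(\varepsilon/\sqrt{\rho_0})$ on these edges.
- Beyond $e_+$, including the driver, let $\psi=0$. Beyond $e_-$, let $\psi=\mathrm i\lambda\varepsilon Y$ on the rest of the spring, and $\psi=\lambda\varepsilon\phi$ on the stages and the ground.

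By (17), $\mathbf M\psi$ equals $s$ on $S$ and $0$ elsewhere, up to an error of norm $C\varepsilon/K$. The spring has $O(w_1^2Y)$ agents, so (17) also gives $\|\psi\|\le C\varepsilon L/K$. Let $E_S$ be the energy of $S$. Identity (3) yields
$$cE_S-C\varepsilon^2/K\le\|\dot x\|\,\|\psi\|\le C\varepsilon^2/K .$$
Thus $E_S\le C\varepsilon^2/K$. Lemma 3(i) on $S$ gives $|\Pi_+-\Pi_-|\le C\varepsilon Y/\sqrt K$, and (18) then gives
$$\bar u(\mathsf q_1)=d+O(\varepsilon Y/\sqrt K).\tag{19}$$

*Step 5 (The last lever hits the ground).* By (16) and (19), at time $t_*$,
$$\bar u(\mathsf t_J)=-10\,\mathrm i+O(K^{-1/2}).$$
Fix $K$ so large that this error is below $1$. The tip $\mathsf t_J$ is a unit cell, originally at height at most $2\sqrt3$. Its agents therefore now lie inside the original region of the ground.

Each point of that region is within $1/\sqrt3$ of a lattice site, and the agents of the ground have moved by $O(\varepsilon\log L)=o(1)$. So two agents that are not linked in $z$ are at distance less than $1$. A solution of (1) that kept the links of $z$ would solve (2), and this proves the first claim.

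*Step 6 (The swarm does not recover).* Assume $f(R_{\rm a})<0$. Call a *contact* a pair that is not linked in $z$ and is at distance at most $R_{\rm a}$. Write (1) as $\dot x=-\nabla E+F$, where $F$ collects the contact forces, and let
$$\mathcal A=-\sum_{\text{contacts}}\int_{|r_{ij}|}^{R_{\rm a}}f(r)\,\mathrm dr .$$
The derivative of $|r_{ij}|$ vanishes almost everywhere on the set where $|r_{ij}|=R_{\rm a}$. Hence, almost everywhere,
$$\dot{\mathcal A}=\langle F,\dot x\rangle,\qquad\dot E-\dot{\mathcal A}=-\|\dot x\|^2.$$

Suppose that a solution approaches $\Gamma(z)$. Then $E-\mathcal A\to0$, so
$$\int_0^\infty\|\dot x\|^2\,\mathrm dt\le C\varepsilon^2.\tag{20}$$
Let $t_1$ be the infimum of the times at which a contact is strictly shorter than $R_{\rm a}$, and put $t_2=\min\{t_1,L^2\}$. On $[0,t_2]$ we have $\mathcal A=0$ and $E\le C\varepsilon^2$. By (20), throughout $[0,t_2+1]$ we have $\|\nabla E\|\le C\varepsilon$, all contacts have length at least $R_{\rm a}-C\varepsilon$, and the swarm has diameter at most $CL$.

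Consider a time in this interval at which contacts exist. Take a connected component of the contact graph, with $k$ contacts, diameter $\Delta\le\min\{2k,CL\}$, and an agent $i_0$. Summing over this component,
$$\sum_i\langle F_i,x_i-x_{i_0}\rangle=\sum f(|r_{ij}|)\,|r_{ij}|\le-ck .$$
It follows that
$$\|F\|\ge c\sqrt k/\Delta\ge cL^{-1/2}\ge2\|\nabla E\|,$$
because $\varepsilon=O_K(L^{-7/9})$. So, at almost every such time, $\dot{\mathcal A}\ge\|F\|^2/2>0$ and $\|\dot x\|\ge cL^{-1/2}$. At times without contacts, $\dot{\mathcal A}=0$.

If $t_1<L^2$, then $\mathcal A$ is nondecreasing, and hence positive, on $(t_1,t_1+1]$. Contacts persist on this interval, so $\int\|\dot x\|^2\,\mathrm dt\ge c/L$. This contradicts (20).

If $t_1\ge L^2$, then $\mathcal A=0$ on $[0,L^2]$, so contacts occur only on a null set of times. The solution therefore satisfies (2), and Step 5 produces a contact shorter than $1$ by time $L^2$. This is again a contradiction. ∎

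## VI. Conclusions

Under Assumption 1, the largest displacement per agent that every patch of at most $n$ agents tolerates without changing its links has order $n^{-7/18}$. The same order governs the region of attraction when the force is nonzero at its cut-off.

The result concerns the worst shape and the worst perturbation. The extremal patterns are very large and the constants are not optimized, so there is no conflict with the threshold observed in [1] for random perturbations of $100$ agents.

The extremal patterns have holes, and the proof of Theorem 2 uses the absence of pinch points. The optimal exponent for patches without holes, and the behavior of general infinitesimally rigid configurations, are left open.

## References

[1] A. Giusti, M. Coraggio, and M. di Bernardo, "Local convergence of multi-agent systems towards triangular patterns," arXiv:2303.11865, 2023.

[2] W. M. Spears, D. F. Spears, J. C. Hamann, and R. Heil, "Distributed, physics-based control of swarms of vehicles," *Auton. Robots*, vol. 17, 2004.

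[3] V. Gazi and K. M. Passino, "A class of attraction/repulsion functions for stable swarm aggregations," *Proc. IEEE Conf. Decision and Control*, 2002.

[4] R. Olfati-Saber, "Flocking for multi-agent dynamic systems: algorithms and theory," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[5] A. Giusti, "Modelling and control of spatial behaviours in multi-agent systems with applications to biology and robotics," arXiv:2501.00110.

[6] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[7] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[8] H. Hao, P. Barooah, and P. G. Mehta, "Stability margin scaling laws for distributed formation control as a function of network structure," arXiv:1005.0351, 2010.

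[9] J. Taylor, S. Kim, and R. Brown, "Heat kernel for the elliptic system of linear elasticity with boundary conditions," arXiv:1303.7280, 2013.

[10] M. P. Gaffney, "The conservation property of the heat equation on Riemannian manifolds," *Comm. Pure Appl. Math.*, vol. 12, 1959.

[11] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *Amer. J. Math.*, vol. 109, 1987.

[12] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.*, vol. 55, 2002.

[13] L. L. Howell, *Compliant Mechanisms*. Wiley, 2001.
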